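# Beyond Hashing: Which $k$-Way Similarities Admit Provably Fast Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which rotation-invariant $k$-way similarities can be searched quickly in high dimensions. Each such search problem has an explicit **margin** $\mu\ge 0$, defined from $k\times k$ Gram matrices alone. For every semialgebraic similarity with $\mu>0$, we obtain $O(\mu^{-2}d\log n)$ query time with $d\,n^{O(1/\mu^2)}$ space. Conversely, every search tree with polynomially sub-linear query cost has size $n^{\Omega(1/\mu^2)}$ when $\mu$ is small, and super-polynomial size when $\mu=0$. The main tool is one index, independent of the similarity, which reduces $k$-way search to dimension $O(k^2)$. It also yields a classification without the semialgebraic assumption. The efficient similarities include the volume, for which we show that no locality sensitive hashing scheme works at small thresholds.

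## 1 Introduction and Motivation

The theory of near neighbor search deals mostly with functions of two objects. Shrivastava and Li [1] studied similarities of $k$ objects. They gave sub-linear algorithms for $k$-way resemblance and asked which other $k$-way similarities can be searched efficiently. For real-valued data, they left $k$-way inner products open and speculated that sign random projections might lead to a hash for the volume.

We answer their question for Euclidean data, that is, for similarities that depend only on the Gram matrix of the $k$ vectors. Here are **three** such scenarios.

**(i) Volume:** Given $k-1$ vectors, find a stored vector that spans with them a very small volume (a near dependency) or a very large one (a diverse set).

**(ii) Partial correlation:** Given a response and some control variables, find a stored feature that is still correlated with the response after the controls are regressed out.

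**(iii) Comparing groups:** The query and each stored item are small groups of vectors, compared through their spans, their convex hulls, or their relative rotation.

**Earlier work** For pairwise Euclidean distance and approximation $1+\varepsilon$, logarithmic query time is possible in space $n^{O(1/\varepsilon^2)}$ [2, 3]. This exponent is optimal for data structures with constantly many probes [4]. Beyond pairs, problems have been treated one at a time.

- Magen [5] showed that random projections preserve volumes, and found nearest flats in quasi-polynomial space. Mahabadi [6] reached polynomial space for lines.
- When the query is a line or an $h$-flat, the query exponents in [7, 8] are at least $1/2$ and $h/(h+1)$.
- Flats and simplices spanned by $h$ data points are searched in time about $n^{h-1}$ in [9].

General characterizations, such as that of the transformations preserving locality sensitive hashing (LSH) [10], have concerned pairwise similarities.

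**One criterion suffices** The difficulty with $k\ge3$ is that the vectors can be almost dependent, at any scale and along a combination that is not known in advance. We find the precision with which an index can learn inner products in this situation. For $u$ in the span of the query and $y$ in the span of an item, an index of size $n^{O(1/\varepsilon^2)}$ learns $\langle u,y\rangle$ within
$$\varepsilon\cdot \mathrm{dist}(u,\text{ span of the item})\cdot \mathrm{dist}(y,\text{ span of the query}).$$
Resolving a difference of this size, at even one configuration, requires a search tree of size $n^{\Omega(1/\varepsilon^2)}$. This precision is finer than the one guaranteed by Johnson–Lindenstrauss embeddings.

**Organization** Section 2 fixes the model, and Section 3 states the two main theorems. Sections 4 and 5 give the algorithm, and Section 6 the lower bound. Sections 7 and 8 derive consequences.

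## 2 Search Trees and Classical Tools

Our algorithms run on a real RAM with square roots and Gaussian samples. They also fit the following model, in which we prove the lower bound.

**Definition 1** (*Search tree*). *A random seed is drawn independently of the data. The seed and the data determine a rooted tree whose nodes hold data items and bits. A query walks down from the root. It chooses each child by an arbitrary fixed function of the seed, the query, and the contents seen so far. At a leaf it may report an item it has seen. The **size** is the number of leaves. The **cost** is the total number of nodes, items and bits on a root-to-leaf path. Both are worst-case.*

Computation is free in this model. A structure that makes $t$ adaptive probes into $s$ cells is a tree of size $s^t$. Chaining $r$ independent trees multiplies the cost by $r$ and raises the size to the power $r$. It also raises the failure probability to the power $r$, since the query can evaluate the similarity of any item it sees.

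A set is *semialgebraic* if it is a Boolean combination of polynomial sign conditions. We use three standard facts.

**Fact 1** (Tarski–Seidenberg, see [11]). *A set defined by a first-order formula over the reals is semialgebraic. The number and degrees of its polynomials are bounded independently of the values of any parameters in the formula.*

**Fact 2** (Nets [12]). *For a finite weighted set, a family of subsets of VC-dimension $v$, and $\delta>0$, some $O_{v,\delta}(1)$ elements meet every member of the family that has more than a $\delta$ fraction of the weight.*

**Fact 3** (Subspace embedding [13]). *A suitably scaled Gaussian matrix $\Pi$ with $O(r)$ rows satisfies $\frac12\|y\|\le\|\Pi y\|\le\frac32\|y\|$ for all $y$ in a given $r$-dimensional subspace, with probability at least $0.9$.*

## 3 $k$-way Similarity Search Formulation

Fix constants $j,\ell\ge1$ and let $k=j+\ell$. A query is a matrix $Q\in\mathbb R^{d\times j}$. The data are $n\ge3$ items $X_1,\dots,X_n\in\mathbb R^{d\times \ell}$. Let $G=G(Q,X)$ be the Gram matrix of the $k$ columns, and let $M_G=Q^\top X$ be its off-diagonal block.

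A *Euclidean similarity* is a function $\Phi(G)\in[0,\infty]$ that is continuous on each set of Gram matrices with a fixed kernel. Continuity is needed only for the lower bound. We call $\Phi$ semialgebraic if the set $\{(G,t):\Phi(G)>t\}$ is semialgebraic. A dissimilarity $\Delta$ is handled through $\Phi=1/\Delta$.

**Definition 2** (*$k$-way $c$-NN*). *Let $R_0>0$ and $0<c<1$. Call $G$ **near** if $\Phi(G)>R_0$ and **far** if $\Phi(G)<cR_0$. Given $Q$, if some $G(Q,X_i)$ is near, report with probability at least $2/3$ an item that is not far.*

The $k$-way $c$-NN problem of [1] has $j=k-1$ and $\ell=1$.

For $a\in\mathbb R^j$ and $b\in\mathbb R^\ell$, put
$$\alpha_G(a)=\min_{b'}\|Qa+Xb'\|,\qquad \beta_G(b)=\min_{a'}\|Qa'+Xb\|.$$
These are the distances from $Qa$ to the span of $X$ and from $Xb$ to the span of $Q$. They depend only on $G$.

**Definition 3** (*Perturbation and margin*). *A symmetric matrix $G'$ is an **$\varepsilon$-perturbation** of $G$ if it has the same two diagonal blocks and*
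$$|a^\top(M_{G'}-M_G)b|\le\varepsilon\,\alpha_G(a)\,\beta_G(b)\quad\text{for all }a,b.\tag{1}$$
*The **margin** $\mu=\mu(\Phi,R_0,c)$ is the infimum of the $\varepsilon\le1/4$ for which some far matrix has a near $\varepsilon$-perturbation. If there is no such $\varepsilon$, then $\mu=1/4$.*

Both $\alpha_G(a)$ and $\beta_G(b)$ are at most $\|Qa+Xb\|$. Hence Eq. (1) implies
$$(1-2\varepsilon)G\preceq G'\preceq(1+2\varepsilon)G.\tag{2}$$
For $\varepsilon<1/2$, then, $G'$ is a Gram matrix with the same kernel as $G$, and
$$(1-2\varepsilon)\,\alpha_G\beta_G\le\alpha_{G'}\beta_{G'}\le(1+2\varepsilon)\,\alpha_G\beta_G.\tag{3}$$
In particular, if $\varepsilon\le1/4$, then $G$ is a $2\varepsilon$-perturbation of $G'$.

**Theorem 1** *Let $\Phi$ be a Euclidean similarity with margin $\mu$ at $(R_0,c)$.*

*(a) If $\Phi$ is semialgebraic and $\mu>0$, then $c$-NN has a search tree of size $n^{C/\mu^2}$ and cost $O(\log n)$ that fails with probability at most $1/n$. The query time is $O(\mu^{-2}d\log n)$. Space and preprocessing time are $O(d\,n^{C/\mu^2})$. The constants depend only on $\Phi$.*

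*(b) Let $\mu<\varepsilon\le1/4$ and $0<\gamma<1$. For all large $n$ and all $d\ge\log^2n$, every search tree for $c$-NN of cost at most $n^{1-\gamma}$ has size at least $n^{\gamma/(250\varepsilon^2)}$.* □

So for semialgebraic $\Phi$ and $0<\mu<1/4$, the optimal size at logarithmic cost is $n^{\Theta(1/\mu^2)}$. For $\mu=0$, no polynomial size achieves even cost $n^{0.99}$.

We can also classify the similarities themselves.

- Call $\Phi$ **efficient** if for every $c<1$ there is a constant $\kappa$ such that, for every $R_0$, all large $n$ and all $d$, $c$-NN has a search tree of size $n^\kappa$ and cost $\log^\kappa n$. (In [1] the word refers to the particular bounds of minwise hashing.)
- Call $\Phi$ **stable** if for every $c<1$ there is an $\varepsilon\in(0,1/4]$ such that $c\,\Phi(G)\le\Phi(G')\le\Phi(G)/c$ for every $G$ and every $\varepsilon$-perturbation $G'$ of $G$.

**Theorem 2** *A Euclidean similarity is efficient if and only if it is stable and it is efficient in the single dimension $D=j\ell+k$. A semialgebraic Euclidean similarity is efficient if and only if it is stable.* □

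For semialgebraic $\Phi$, stability is a first-order sentence. Efficiency is therefore decidable from a formula for $\Phi$ with rational coefficients [11].

## 4 From Hash Collisions to Algebraic Sketches

The bucketing scheme of [1] applies one map to the query and another to the data, and tests the results for equality. We replace equality by any fixed semialgebraic test.

**Definition 4** (*Algebraic sketch*). *Suppose some query–item pairs $(q,x)$ are labeled yes and some are labeled no. An algebraic sketch consists of a random pair of maps $f,g$ into $\mathbb R^m$ and a semialgebraic set $\Gamma\subseteq\mathbb R^{2m}$. It accepts $(q,x)$ if $(f(q),g(x))\in\Gamma$. It must accept each yes pair with probability at least $0.9$, and each no pair with probability at most $0.1$.*

**Theorem 3** *Given an algebraic sketch and $N\ge2$ items, one can build in polynomial time a search tree of size $N^{O(1)}$ and cost $O(\log N)$, with a set of marked items for each leaf. For every $q$, with probability at least $1-N^{-2}$, the leaf reached marks all yes items and none of the no items. If the sketch never errs, neither does the tree. A query evaluates $O(\log N)$ maps $f$ and makes $O(\log N)$ other operations. The constants depend only on $m$ and on the number and degrees of the polynomials defining $\Gamma$.* □

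The query never reads the marked set. Preprocessing uses it to decide what to attach to the leaf.

Locating the query exactly in each of $\log N$ sketches would take $N^{\Theta(\log N)}$ leaves. We spend only $O(1)$ bits on each sketch, and we give more weight to the items that earlier sketches left undecided. Each step is the sampling step of classical point location [14]. Reweighting is familiar from range searching [15] and has been used for exact point location in [16].

**Proof of Theorem 3:** Let $\Gamma$ be defined by $p$ polynomials. Let $z\in\mathbb R^e$ list the monomials in $f(q)$ up to their maximum degree, including the constant $1$. Each item then gives $p$ linear forms, whose signs at $z$ determine acceptance.

A *cone* is the set of strictly positive combinations of at most $e$ linearly independent generators. A form *crosses* the cone if it is positive on one generator and negative on another. Otherwise it has a constant sign in $\{-,0,+\}$ on the cone. An item is *decided* by the cone if none of its forms crosses it.

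*One level.* Suppose the items have weights, and give each form the weight of its item. The set of forms crossing a cone is a Boolean combination of at most $2e$ halfspaces, so these sets have bounded VC-dimension. Apply Fact 2 with $\delta=1/(10p)$. It gives $O(1)$ items such that any cone deciding all of them decides at least $9/10$ of the item weight.

Consider the arrangement of the forms of these $O(1)$ items and the $e$ coordinate forms. The closure of each cell is a pointed polyhedral cone on which none of these forms takes both signs. By Carathéodory's theorem, each nonzero point of the cell is a positive combination of linearly independent extreme rays of its closure. We obtain $O(1)$ cones that cover $\mathbb R^e\setminus\{0\}$, each deciding at least $9/10$ of the weight. Suitable items can be found by trying all subsets of constant size.

*The tree.* Draw $T=\lceil100\log_2N\rceil$ independent sketches, one for each level. At a node, item $x$ has weight $2^{u(x)}$, where $u(x)$ counts the earlier levels on the path that left $x$ undecided. The node holds the $O(1)$ items found above and has one child for each cone. The query moves to the first cone containing its $z$. A leaf marks $x$ if more than $T/2$ levels decided $x$ and accepted it.

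The total weight grows by a factor of at most $1.1$ per level. At every leaf, therefore, $2^{u(x)}\le N\cdot1.1^T$, which gives $u(x)\le0.2T$ for every $x$.

Now fix $q$ and a labeled item. By Hoeffding's inequality, the probability that more than $T/4$ of the sketches err on this pair is at most $\exp(-0.045T)\le N^{-3}$. Suppose this happens for no item. Then each yes item is decided and accepted at least $0.55T$ times, and each no item at most $T/4$ times. □

## 5 Logarithmic-Time Algorithm for $k$-way $c$-NN

The next theorem does not mention a similarity, so the same index serves all of them.

**Theorem 4** *Let $D=j\ell+k$ and $0<\varepsilon\le1/4$. There is a search tree of size $n^{O(1/\varepsilon^2)}$ and cost $O(\log n)$ with the following properties.*

- *Each leaf determines matrices $X_1',\dots,X_n'\in\mathbb R^{D\times\ell}$. A query at that leaf can compute $X_i'$ from $X_i$.*
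- *In time $O(\varepsilon^{-2}d\log n)$, a query $Q$ reaches its leaf and computes a matrix $Q'\in\mathbb R^{D\times j}$.*
- *With probability at least $1-1/n$, $G(Q',X_i')$ is an $\varepsilon$-perturbation of $G(Q,X_i)$ for all $i$.*

*Preprocessing takes time $d\,n^{O(1/\varepsilon^2)}$. The constants depend only on $k$.* □

We first find $j$ items that account for every near dependency between the query and the data. The component of the query in their span is kept exactly. Sign random projections are applied only to the remainder.

Write $U$ for the span of $Q$ and $W_i$ for the span of $X_i$. For $I\in[n]^j$, let $L_I=\sum_{i\in I}W_i$. Call $I$ a **$K$-anchor** if
$$\mathrm{dist}(u,L_I)\le K\,\mathrm{dist}(u,W_i)\quad\text{for all }u\in U\tag{4}$$
holds for every $i\in[n]$. The following lemma uses the classical maximum-determinant argument, which also appears in [8].

**Lemma 1** *Every query has a $j$-anchor.*

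**Proof:** We may assume $h=\dim U\ge1$. For $t>0$, let $\nu_t(u)=\min_i\mathrm{dist}(u,W_i)+t\|u\|$. The set $Z=\{u\in U:\nu_t(u)\le1\}$ is compact and spans $U$. Choose $u_1,\dots,u_h\in Z$ spanning the largest volume. By Cramer's rule, every $u\in Z$ equals $\sum_s\lambda_su_s$ with $|\lambda_s|\le1$.

Each $u_s$ is within distance $1$ of some $W_{i_s}$. Let $I$ contain these indices. Then $\mathrm{dist}(u,L_I)\le j$ on $Z$, and by homogeneity $\mathrm{dist}(u,L_I)\le j\,\nu_t(u)$ on $U$. Finally, let $t\to0$ along a sequence on which $I$ is constant. □

**Proof of Theorem 4:** *Step 1: finding an anchor.* Let $K=9j$. Treat the $n^{j+1}$ pairs $(I,i)$ as items. Label $(I,i)$ yes if Eq. (4) holds for this $i$ with constant $j$, and no if it fails with constant $K$.

Take $\Pi$ from Fact 3 with $r=D\ge\dim(U+L_I+W_i)$. The sketch applies $\Pi$ to all the columns involved. It accepts if the projected subspaces satisfy Eq. (4) with constant $3j$, which is a semialgebraic condition by Fact 1. When $\Pi$ embeds $U+L_I+W_i$, each of the two distances is multiplied by a factor in $[\frac12,\frac32]$. A yes pair is then accepted and a no pair is rejected.

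Apply Theorem 3. At each leaf, store the items of some $I$ for which all pairs $(I,i)$ are marked, or of an arbitrary $I$ if there is none. By Lemma 1, the stored $I$ is a $K$-anchor with probability at least $1-n^{-2}$. Assume that it is.

Let $P$ be the orthogonal projection onto $L_I^\perp$. Write $\alpha_i,\beta_i$ for the functions $\alpha,\beta$ of $G(Q,X_i)$. We claim that
$$\|PQa\|\le K\alpha_i(a),\qquad\|PX_ib\|\le(K+1)\beta_i(b).\tag{5}$$
The first inequality is Eq. (4). For the second, let $y=X_ib$ and let $u$ be the point of $U$ closest to $y$. Since $y\in W_i$,
$$\|Py\|\le\|y-u\|+\|Pu\|\le\|y-u\|+K\|u-y\|=(K+1)\beta_i(b).$$

*Step 2: sign projections of the remainder.* By Gram–Schmidt, the query writes $PQ=VH$. Here the nonzero columns of $V=(v_1,\dots,v_j)$ are orthonormal and $H=V^\top PQ$, so that $\|Ha\|=\|PQa\|$.

The seed contains standard Gaussian vectors $g_1,\dots,g_m$, independent of Step 1. The query uses the $jm$ values $\mathrm{sgn}\langle g_t,v_s\rangle\in\{-1,0,1\}$ to select one of $3^{jm}$ children. That child determines the matrix $\hat V$ with columns
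$$\hat v_s=\frac{\sqrt{\pi/2}}{m}\sum_{t=1}^m\mathrm{sgn}\langle g_t,v_s\rangle\,g_t,$$
which is the usual one-bit estimator [17].

For a fixed unit vector $y$, the number $\langle\hat v_s,y\rangle$ is an average of $m$ independent variables with mean $\langle v_s,y\rangle$. They are sub-Gaussian, since their absolute values are at most $\sqrt{\pi/2}\,|\langle g_t,y\rangle|$. Set $\eta=\varepsilon/(2K(K+1))$, and take a union bound over $s$ and over orthonormal bases of the $n$ spaces $PW_i$. For a suitable $m=O(\eta^{-2}\log n)$, with probability at least $1-n^{-2}$,
$$\|(\hat V-V)^\top y\|\le\eta\|y\|\quad\text{for all }i\text{ and all }y\in PW_i.\tag{6}$$

*Step 3: the low-dimensional instance.* Let $Y_i=\hat V^\top PX_i/(1+\eta)$. Under Eq. (6),
$$\|Y_ib\|\le\|PX_ib\|,\qquad\|(Y_i-V^\top PX_i)b\|\le2\eta\|PX_ib\|.\tag{7}$$
By the first inequality, there is an $\ell\times\ell$ Cholesky factor $Z_i$ with $Z_i^\top Z_i=X_i^\top PX_i-Y_i^\top Y_i$. (At leaves where the right side is not positive semidefinite, set $Z_i=0$.) Let $J\in\mathbb R^{d\times j\ell}$ consist of an orthonormal basis of $L_I$, padded with zero columns. Define
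$$Q'=\begin{pmatrix}J^\top Q\\H\\0\end{pmatrix},\qquad X_i'=\begin{pmatrix}J^\top X_i\\Y_i\\Z_i\end{pmatrix}.$$
These have $j\ell+j+\ell=D$ rows. The matrix $X_i'$ depends only on $X_i$, the anchor items, the signs and the seed.

By construction, $Q'^\top Q'=Q^\top Q$ and $X_i'^\top X_i'=X_i^\top X_i$. Moreover,
$$Q'^\top X_i'-Q^\top X_i=H^\top(Y_i-V^\top PX_i).$$
Eqs. (5) and (7) now give
$$|a^\top(Q'^\top X_i'-Q^\top X_i)b|\le2\eta\,\|PQa\|\,\|PX_ib\|\le\varepsilon\,\alpha_i(a)\beta_i(b).$$

The failure probability is at most $2n^{-2}\le1/n$, and the size is $n^{O(1)}3^{jm}=n^{O(1/\varepsilon^2)}$. The query time is dominated by $O(\varepsilon^{-2}\log n)$ inner products in $\mathbb R^d$. □

**Proof of Theorem 1(a):** Apply Theorem 4 with $\varepsilon=\mu/4$. Let $\Gamma$ be the set of pairs $(Q',X')$ in dimension $D$ whose Gram matrix is an $\varepsilon$-perturbation of some near matrix. By Fact 1, $\Gamma$ is semialgebraic, with complexity independent of $R_0$ and $\varepsilon$. With the identity maps, it is an errorless sketch for membership in $\Gamma$. Below each leaf, attach the tree of Theorem 3 for the items $X_i'$. Each new leaf reports one marked item, if it has any.

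Assume the event of Theorem 4. Every near item is then marked. Suppose a far item with Gram matrix $G$ were marked too. Its image $G'$ would be an $\varepsilon$-perturbation both of $G$ and of some near $G^*$. By Eq. (3),
$$\alpha_{G^*}\beta_{G^*}\le\frac{1+2\varepsilon}{1-2\varepsilon}\,\alpha_G\beta_G\le2\,\alpha_G\beta_G.$$
So $G^*$ would be a $3\varepsilon$-perturbation of $G$. This is impossible because $3\varepsilon<\mu$. □

## 6 The Matching Lower Bound

A single perturbation already contains a full copy of pairwise inner product search. This reduction does not depend on the model of computation.

**Lemma 2** *Let $G'$ be an $\varepsilon$-perturbation of $G$, and let $t\ge2\varepsilon>0$. For every $r$ there are maps $u\mapsto Q(u)$ and $x\mapsto X(x)$, from unit vectors of $\mathbb R^r$ to queries and items in dimension $k+jr$, such that*
$$G(Q(u),X(x))=G+\frac{\langle u,x\rangle}{t}\,(G'-G).$$

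**Proof:** Write $\alpha_G(a)=\|\Lambda a\|$ with $\Lambda$ positive semidefinite, and let $E=M_{G'}-M_G$. By Eq. (1), the columns of $E$ are orthogonal to $\ker\Lambda$. Hence $E=\Lambda F$, where $F=\Lambda^+E$ and $\Lambda^+$ is the pseudoinverse. Taking $a=\Lambda^+Fb$ in Eq. (1) gives $\|Fb\|\le\varepsilon\beta_G(b)$. Therefore
$$\tfrac12\|\Lambda a\|^2+\tfrac2{t^2}\|Fb\|^2\le\tfrac12\alpha_G(a)^2+\tfrac12\beta_G(b)^2\le(a,b)^\top G\,(a,b).$$
So $G-\mathrm{diag}(\frac12\Lambda^2,\frac2{t^2}F^\top F)$ is the Gram matrix of some $(Q_0,X_0)$ in $\mathbb R^k$. Put
$$Q(u)=\begin{pmatrix}Q_0\\u\otimes\Lambda/\sqrt2\end{pmatrix},\qquad X(x)=\begin{pmatrix}X_0\\x\otimes\sqrt2F/t\end{pmatrix}.$$
The diagonal blocks of their Gram matrix are those of $G$. The off-diagonal block is $M_G+\langle u,x\rangle E/t$. □

The hard pairwise instance is the lopsided set disjointness instance of Andoni, Indyk and Pătraşcu [4]. We give a direct argument for the version we need.

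**Proof of Theorem 1(b):** *The instance.* Choose a far $G$ with a near $\varepsilon$-perturbation $G'$. Let $m=\lfloor1/(4\varepsilon^2)\rfloor$, so that $m\ge4$ and $m\ge1/(5\varepsilon^2)$. Let $B=\lfloor n/m\rfloor$, and use Lemma 2 with $t=m^{-1/2}$.

Take $2n$ unit vectors whose pairwise inner products are at most $\zeta$ in absolute value. Random vectors in dimension $O(\zeta^{-2}\log n)$ will do. Name $mB$ of them $w_{h,v}$, for $h\in[m]$ and $v\in[B]$, and keep the others as spares. For $y\in[B]^m$, let $u_y$ be the normalization of $\sum_hw_{h,y_h}$.

As $\zeta\to0$, the ratio $\langle u_y,w\rangle/t$ tends uniformly to $1$ for the $m$ summands $w$ of $u_y$, and to $0$ for all the other vectors. By Eq. (2), the resulting Gram matrices have the same kernel as $G$, so continuity of $\Phi$ applies. Thus for some constant $\zeta>0$, the item $X(w)$ is near $Q(u_y)$ when $w$ is a summand and far otherwise. The dimension is $O(\log n)$, which is at most $d$ for large $n$.

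Let $S$ contain each pair $(h,v)$ independently with probability $1/m$. The data are the $X(w_{h,v})$ with $(h,v)\in S$, padded to $n$ items with spares. The query is $Q(u_y)$ for a uniform $y$. Say that $y$ *hits* if $(h,y_h)\in S$ for some $h$. Then $y$ misses with probability $(1-1/m)^m\ge1/4$.

*Large sets of queries often hit.* Call $A\subseteq[B]^m$ *large* if its density is at least $B^{-\gamma m/8}$. We claim that for a fixed large $A$, at least a tenth of $A$ hits, except with probability $\exp(-\Omega(n^{1-\gamma/2}))$ over $S$.

Let $p_{h,v}$ be the fraction of $A$ with $y_h=v$. Call $(h,v)$ *light* if $p_{h,v}\le B^{\gamma/2-1}$, and *heavy* otherwise. Each $h$ has at most $B^{1-\gamma/2}$ heavy values. So the tuples with at least $m/2$ heavy coordinates have density at most $2^mB^{-\gamma m/4}$. For large $n$, it follows that at least half of $A$ has at least $m/2$ light coordinates.

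Let $\phi(S)$ be the fraction of $A$ that has a light coordinate in $S$. Then $\mathbb E\,\phi\ge\frac12(1-e^{-1/2})>0.19$. Adding or removing a light pair changes $\phi$ by at most $p_{h,v}$, and heavy pairs have no effect. Since $\sum_{\text{light}}p_{h,v}^2\le mB^{\gamma/2-1}$, McDiarmid's inequality proves the claim.

*Small trees fail.* Suppose a tree of size $s$ and cost $n^{1-\gamma}$ solves $c$-NN, with $s^5\le B^{\gamma m/8}/8$. Chain five copies. By averaging, we can fix the seed so that, with probability at most $3^{-5}$ over $(S,y)$, the query hits but no acceptable item is reported.

The *transcript* of a root-to-leaf path lists its contents and its child indices. Over all $S$, there are $\exp(O(n^{1-\gamma}\log n))$ transcripts. A transcript $\tau$ determines, without further reference to $S$, the set $A_\tau$ of those $y$ that follow the path and report no acceptable item. By the claim and a union bound, with probability $1-o(1)$ over $S$, at least a tenth of every large $A_\tau$ hits.

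For a given $S$, the sets $A_\tau$ of its at most $s^5$ leaves are disjoint, and together they contain every $y$ that misses. Those that are not large have total density at most $1/8$. So the large ones have expected total density at least $1/4-1/8=1/8$. The failure probability is then at least $1/80-o(1)>3^{-5}$, a contradiction.

Hence $s^5>B^{\gamma m/8}/8$, which gives $s\ge n^{\gamma/(250\varepsilon^2)}$ for large $n$. □

**Proof of Theorem 2:** Suppose $\Phi$ is not stable. By the remark after Eq. (3), we may swap $G$ and $G'$ at the price of doubling $\varepsilon$. So there is a $c<1$ such that, for arbitrarily small $\varepsilon$, some $G$ has an $\varepsilon$-perturbation $G'$ with $\Phi(G)<c\,\Phi(G')$. Any $R_0$ strictly between $\Phi(G)/c$ and $\Phi(G')$ gives margin at most $\varepsilon$. By Theorem 1(b), no exponent $\kappa$ serves all thresholds. Stability is therefore necessary, and efficiency in dimension $D$ is trivially necessary.

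Conversely, given $c$, let $c_1=c^{1/3}$ and take $\varepsilon$ from the definition of stability for $c_1$. Below each leaf of Theorem 4, attach a $D$-dimensional tree for $c_1$-NN with threshold $c_1R_0$. The image of a near item has similarity above $c_1R_0$. The image returned has similarity at least $c_1^2R_0$, so its original has similarity at least $cR_0$. The failure probability is at most $1/3+1/n$, and chaining two copies brings it below $1/3$.

Finally, if $\Phi$ is stable, then for each $c$ its margin is bounded away from zero uniformly in $R_0$. If $\Phi$ is also semialgebraic, Theorem 1(a) shows that it is efficient. □

## 7 Examples of Efficient $k$-way Similarities

For stable similarities, the threshold need not be known in advance.

**Corollary 1** *Let $\Phi$ be semialgebraic, and suppose $\varepsilon$-perturbations change it by a factor in $[\sqrt c,1/\sqrt c]$, where $0<\varepsilon\le1/4$. An item with at least $c$ times the largest similarity can be found, with probability at least $1-1/n$, in time $O(\varepsilon^{-2}d\log n)$ and space $d\,n^{O(1/\varepsilon^2)}$.*

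**Proof:** Below each leaf of Theorem 4, apply Theorem 3 to the $n^2$ pairs $(X_i',X_{i'}')$, with the errorless test that compares their similarities to $Q'$. Each new leaf determines an exact maximizer among the images, and we report its original. □

**Volumes and hulls** By Eq. (2), an $\varepsilon$-perturbation changes each of the following by a factor $1\pm O(\varepsilon)$:

- the determinant of $G$;
- each eigenvalue of $G$;
- $\inf_{(a,b)\in\Omega}\|Qa+Xb\|$ for a fixed semialgebraic set $\Omega$, which covers distances between affine or convex hulls.

Each of these can therefore be minimized or maximized within a factor $1+\varepsilon$, in logarithmic time and space $d\,n^{O(1/\varepsilon^2)}$.

**Partial correlation** Let $\Phi$ be the absolute cosine between $q_1$ and $x$ after $q_2$ is projected out, taken to be $0$ if either remainder vanishes. Eq. (2) passes to Schur complements, so an $\varepsilon$-perturbation changes $\Phi$ additively by $O(\varepsilon)$. When $q_2$ is orthogonal to the other two vectors and $\Phi\le1/2$, a change of $3\varepsilon/4$ is attained. So for $R_0\le1/2$ the margin is $\Theta((1-c)R_0)$. Each fixed threshold is searchable in polynomial space, however collinear the data are. For fixed $c$, the optimal exponent grows as $\Theta(R_0^{-2})$ when $R_0\to0$.

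**Beyond subspace embeddings** Eq. (1) is strictly stronger than Eq. (2). For $j=\ell=2$, consider
$$\Delta=\sum_{s=1}^2\big(\alpha_G(e_s)^2+\beta_G(e_s)^2\big)+\big|\langle q_1,x_2\rangle-\langle q_2,x_1\rangle\big|,$$
which measures the tilt and the relative rotation of two frames. By Eqs. (1) and (2), $1/\Delta$ is stable, and hence efficient.

Now let $q_s=e_s$ and $x_s=\cos\theta\,T_\varphi e_s+\sin\theta\,e_{s+2}$, where $T_\varphi$ rotates the $(e_1,e_2)$-plane by $\varphi$. Then $\Delta=4\sin^2\theta+2\cos\theta\,|\sin\varphi|$. The configurations with $\varphi=0$ and $\varphi=\theta^{3/2}$ differ by a linear map of distortion $1+O(\sqrt\theta)$. Yet the ratio of their values of $\Delta$ tends to infinity as $\theta\to0$. So a bound on distortion alone does not preserve this efficient similarity.

**$k$-way inner products** Theorem 3 also applies without rotation invariance.

**Corollary 2** *For fixed $R_0$ and $c$, $c$-NN for the similarity $\sum_i\prod_{s=1}^kx_{s,i}\big/\prod_{s=1}^k\|x_s\|_k$ can be solved with $O(d\log n)$ query time and $d\,n^{O(1)}$ space.*

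**Proof:** We use coordinated threshold sampling, as in [18]. Normalize so that $\|x_s\|_k=1$. Put $\delta=(1-c)R_0$, $\theta=\delta/(4k)$ and $\lambda=\theta^k\delta^2/320$. Draw shared uniform numbers $\xi_i\in[0,1]$. Each vector lists the pairs $(i,x_{s,i})$ with $|x_{s,i}|^k\ge\lambda\xi_i$, truncated to $20k/\lambda$ entries. By Markov's inequality, some list is truncated with probability at most $0.05$.

Let $P_i=\prod_sx_{s,i}$ and $m_i=\min_s|x_{s,i}|$. Call $i$ balanced if $m_i>\theta\max_s|x_{s,i}|$. The unbalanced coordinates contribute at most $\theta k=\delta/4$ to $\sum_i|P_i|$.

Estimate the balanced part of $\sum_iP_i$ by summing $P_i/\min(1,m_i^k/\lambda)$ over the balanced $i$ that appear in all $k$ lists. Without truncation this estimator is unbiased. Its variance is at most $\lambda\theta^{-k}\sum_i|P_i|\le\delta^2/320$, by Hölder's inequality. So its error exceeds $\delta/4$ with probability at most $0.05$. Comparing the estimate with $(1+c)R_0/2$ is an algebraic sketch, and Theorem 3 applies. □

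**Hashing cannot handle the volume** The speculation in [1] was that the collision probability of $k$-way sign random projections is a monotone function of the determinant. It is not. Three equal vectors always collide, three coplanar vectors at $120^\circ$ never do, and both triples have determinant zero. At small thresholds, no other hash can take the place of sign projections.

**Theorem 5** *Let $f,g$ be random measurable maps with countable range. Suppose that for all unit vectors $q_1,q_2,x\in\mathbb R^3$, the event $f(q_1,q_2)=g(x)$ has probability at least $p_1$ when $\det(q_1,q_2,x)=0$, and at most $p_2$ when $|\det(q_1,q_2,x)|\ge r$. Then $p_1-p_2\le22\sqrt r$.* □

The usual LSH query cost $(1+np_2)/p_1$ is thus at least $\min(n,1/(22\sqrt r))$, however the hashes are concatenated. This is linear in $n$ when $r\le n^{-2}$. A related lower bound for exact point–line incidence over the integers appears in [19].

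**Proof of Theorem 5:** We may assume $r\le1/12$. For $t\in[0,1]$ and independent uniform $a,b,s\in[0,1]$, normalize the vectors
$$q_1=(1,0,b),\qquad q_2=(1,1,a+b),\qquad x=(1,s,y),\quad y=as+b+t.$$
Before normalization, the determinant is $t$ and the product of the norms is below $12$. It therefore suffices to compare the average collision probabilities at $t=0$ and $t=12r$.

Fix $f$ and $g$. Let $F_v(a,b)$ on $[0,1]^2$ and $H_v(s,y)$ on $[0,1]\times[0,3]$ be the indicators of bucket $v$. Taking Fourier transforms in the second variables, the collision probability is
$$\sum_v\int e^{2\pi i\xi t}\iint\overline{\hat F_v(a,\xi)}\,\hat H_v(s,\xi)\,e^{2\pi i\xi as}\,da\,ds\,d\xi.$$
By Plancherel's theorem, the kernel $e^{2\pi i\xi as}$ has operator norm $|\xi|^{-1/2}$ on $L^2(\mathbb R)$. Also $|e^{2\pi i\xi t}-1|\le2\sqrt{\pi|\xi|t}$. By Cauchy–Schwarz, the two probabilities differ by at most
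$$2\sqrt{12\pi r}\,\sum_v\|F_v\|_2\|H_v\|_2\le2\sqrt{36\pi r}<22\sqrt r.$$
Averaging over $f$ and $g$ completes the proof. □

## 8 Fast Algorithms with Small Space, and the $c$-CP and $c$-BC Problems

Two further problems were posed in [1] for a collection of $n$ vectors. In $c$-Close Pair ($c$-CP), the query is one vector and the other $k-1$ come from the collection. In $c$-Best Cluster ($c$-BC), all $k$ come from the collection.

**Corollary 3** *Let $\Phi$ be semialgebraic. Suppose its margin $\mu$ is a positive constant for the split $(j,\ell)$ in question.*

1. *For any split and any $\gamma\in(0,1]$, $c$-NN takes query time $O(d\,n^{1-\gamma}\log n)$, with space and preprocessing time $O(d\,n^{1+C\gamma/\mu^2})$.*
2. *For the split $(1,k-1)$, $c$-CP takes query time $O(d\log n)$ with space $d\,n^{O(1/\mu^2)}$.*
3. *For the split $(k-1,1)$, $c$-BC takes time $d\,n^{k-\Omega(\mu^2)}$.*

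**Proof:** For (1), divide the data into groups of about $n^\gamma$ items, apply Theorem 1(a) to each group, and check the candidates returned. For (2), apply Theorem 1(a) to the $(k-1)$-tuples of distinct vectors.

For (3), divide the collection at random into two parts. Index the second part using (1) with $\gamma=\mu^2/(2C)$, and query all $(k-1)$-tuples of the first. A fixed near tuple is divided correctly with probability $2^{-k}$, so $O(2^k)$ repetitions suffice. □

## 9 Future Work

***General data structures.*** Theorem 1(b) is a bound for search trees, which include constant-probe structures. It does not cover arbitrary cell-probe structures. By Lemma 2, a lower bound for the pairwise instances of Section 6 in any other model would transfer to every Euclidean similarity of small margin.

***Practical exponents.*** The constant $C$ comes from quantifier elimination and linearization, and it is large. We make no claim of practical efficiency. The best dependence on $k$ remains open.

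***Similarities of sets.*** Resemblance is not a function of the Gram matrix when $k\ge3$, so Theorem 2 does not apply to it. Theorem 3 gives a sufficient condition for functions of the Venn diagram of $k$ sets. We do not know a matching necessary condition.

## 10 Conclusions

For semialgebraic Euclidean similarities, one number determines whether fast $k$-way search is possible in the search tree model, and it fixes the space exponent up to a constant factor. For general Euclidean similarities, the only other obstacle is already present in dimension $O(k^2)$. Sign random projections do lead to optimal $k$-way search in this sense, once the span of a few well-chosen data items has been removed from the query.
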